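# MINIMAX REGRESSION ESTIMATION ONTO AN ARBITRARY LÉVY PROCESS COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Lévy process on $[0,1]$, and let $Y$ be a bounded response whose regression function $r(x)=\mathbb E(Y|X=x)$ is Lipschitz for the $\mathbb L^1$ distance between paths. For every Lévy process, we determine the minimax value of $\mathbb E(\hat r(X)-r(X))^2$ based on $n$ observations, up to universal constant factors in the risk and in $\ln n$. No condition is imposed on the Lévy measure, and one estimator, which does not know the law of $X$, attains all these rates. For an $\alpha$-stable process the minimax risk has exact order $(\ln n)^{-2-2/\alpha}$, and every local averaging estimator loses at least a factor $\ln n$.

**Mathematics Subject Classification.** 62G08, 62C20, 60G51.

**Keywords and phrases.** Functional regression, Lévy process, minimax rates, Hoeffding decomposition, Thorp shuffle.

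## 1. INTRODUCTION

### 1.1. Functional regression estimation

Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, we wish to estimate $r(X)=\mathbb E(Y|X)$. When $X$ is a curve, the usual estimators average the responses of nearby curves. Their known rates are governed by small ball probabilities or covering numbers, see Ferraty and Vieu [9] and Biau *et al.* [4]. Lower bounds are available for the risk at a fixed point (Mas [13]) and for the worst case over a class of laws of $X$ (Meister [15]).

Less is known about the integrated risk under a given infinite-dimensional law. Adcock *et al.* [1] give upper and lower bounds for Lipschitz maps when $X$ has independent Karhunen–Loève coordinates. Bizeul and Klartag [5] study log-concave laws in high finite dimension. The closest result to ours is due to Liu [12], who finds the sharp rate for known product laws, such as Gaussian ones, with algebraically decaying variances. For Brownian motion and the $\mathbb L^2$ distance, this rate is $(\ln n)^{-3}$. These works do not cover Lévy processes with jumps, whose Karhunen–Loève coordinates are dependent and may have infinite variance.

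Cadre and Truquet [7] proposed to use the probabilistic structure of the covariate to improve on nearest neighbor rates. For a Poisson covariate, their chaos estimator has a risk of order $\exp(-c\sqrt{\ln n\ln\ln n})$. They asked whether this is optimal among all estimators, and suggested an extension to Lévy processes. Cadre *et al.* [6] then obtained minimax rates for finitely many Poisson chaoses. Bertin and Klutchnikoff [3] did the same for Brownian motion, and gave upper bounds for infinite expansions.

### 1.2. Lévy process regression estimation

From now on, $X$ is a real Lévy process on $[0,1]$ with Gaussian variance $\sigma^2$, Lévy measure $\nu$ and jumps $\Delta X(t)$, see [17]. For $a>0$ and $\ell>0$, let

$$h(a)=\frac{\sigma^2}{a^2}+\int\min\Big(\frac{x^2}{a^2},1\Big)\nu(dx),\qquad S(a)=\sum_{t\le1}\ln_+\frac{|\Delta X(t)|}{a},$$

$$A(\ell)=\inf\{a>0:\ h(a)+S(a)\le\ell\},\qquad \rho(\ell)=\mathbb E\min\Big(\frac{A(\ell)}{\ell},1\Big)^2. \tag{1.1}$$

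Aurzada and Dereich [2] showed that $h(a)+\mathbb ES(a)$ governs the number of bits needed to encode $X$ with accuracy $a$. Thus $A(\ell)$ may be read as the accuracy with which $\ell$ bits describe the observed path.

We prove that the minimax risk for Lipschitz regression on $X$ is $\rho(\ln n)$, up to universal constants inside and outside $\rho$ and a remainder $n^{-c}$. In words, *the regression error is the coding error divided by the code length*. This gives the following rates.

| Covariate | Minimax risk |
|---|---|
| Nonzero Gaussian part, some finite moment | $\asymp(\ln n)^{-3}$ |
| Stable or tempered stable of index $\alpha$ | $\asymp(\ln n)^{-2-2/\alpha}$ |
| Gamma, variance gamma | $\exp(-\Theta(\sqrt{\ln n}))$ |
| Compound Poisson, some finite moment | $\exp(-\Theta(\sqrt{\ln n\ln\ln n}))$ |

The main difficulty is the upper bound, since the increments of $X$ may have singular laws. We obtain it by exchanging pieces of the path, using Morris's theorem on the Thorp card shuffle [16].

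Section 2 presents the estimator and the results, which are proved in Sections 3 and 4.

## 2. REGRESSION ESTIMATE

### 2.1. Model and heuristic of the estimate

*Basic assumptions on the model.* For a path $x$, $\|x\|$ denotes its $\mathbb L^1$ norm. Between two counting paths with the same number of points, $\|x-y\|$ is the cost of optimally matching the points. Let $\mathscr F$ be the set of 1-Lipschitz maps from $\mathbb L^1[0,1]$ to $[-1,1]$. We assume:

**H1.** $|Y|\le1$.

**H2.** $r\in\mathscr F$.

With $(X,Y)$ independent of the sample, the minimax risk is

$$R_n=\inf_{\tilde r}\ \sup\ \mathbb E(\tilde r(X)-r(X))^2 .$$

Here the law of $X$ is fixed, the supremum is over the conditional laws of $Y$ satisfying H1–H2, and the estimators $\tilde r$ may depend on the law of $X$.

*Heuristics.* Cut $[0,1]$ into $m\asymp\ln n$ cells, and let $a$ be the size of the fluctuations of $X$ on one cell. The sample locates a path up to a distance $a$, which gives the usual bound $a^2$ on the risk. Each cell, however, affects $r$ by only $a/m$. If the cells acted independently, the remaining variance would be $m(a/m)^2$. Estimating the interactions between cells up to an order proportional to $m$ would cost $e^{O(m)}$ parameters and divide this variance by $m$, giving $(a/m)^2$.

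The obstacle is that changing one increment moves the whole future of the path. Exchanging two cells, on the other hand, moves the path only between them. The proof builds the approximating space from many such exchanges.

### 2.2. Construction of the estimator

*Estimation of the law of $X$.* Let $M=\lceil n^{1/20}\rceil$. Put $[u]=M^{-2}\lfloor M^2u\rfloor$ if $|u|\le M$, and $[u]=0$ otherwise. To a path $x$ we associate

$$x^M(t)=\sum_{1\le j\le Mt}\big[x(j/M)-x((j-1)/M)\big].$$

These step paths range over a finite set $\mathscr S$. Let $\hat\pi$ be the empirical law of $[X_i(1/M)]$, $i\le n/2$. Let $\hat\mu$ be the law on $\mathscr S$ under which the $M$ steps are independent with law $\hat\pi$.

*Choice of a net.* Among all families of $\lfloor e^{\sqrt n}\rfloor$ functions from $\mathscr S$ to $[-1,1]$, let $\hat{\mathscr G}$ minimize

$$\sup_{f\in\mathscr F}\ \min_{g\in\hat{\mathscr G}}\int(f-g)^2\,d\hat\mu. \tag{2.1}$$

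A minimizer exists by compactness.

*Regression estimate.* Let $\hat g$ minimize $\sum_{i>n/2}(Y_i-g(X_i^M))^2$ over $\hat{\mathscr G}$, and set $\hat r(x)=\hat g(x^M)$.

This is least squares over a net, a classical device. It uses no characteristic of $X$. We make no claim about its computational cost.

### 2.3. Results

**Theorem 2.1.** *There are universal constants $c,C>0$ such that, for every Lévy process and every $n\ge2$,*

$$c\,\rho(C\ln n)\ \le\ R_n\ \le\ C\rho(c\ln n)+Cn^{-c}. \tag{2.2}$$

*The lower bound remains true if $Y=r(X)$. Moreover, if $X$ is not deterministic, there is $n_0$, depending only on the law of $X$, such that under H1–H2,*

$$\mathbb E(\hat r(X)-r(X))^2\le C\rho(c\ln n),\qquad n\ge n_0. \tag{2.3}$$

**Corollary 2.2.** *Assume that $\mathbb E|X(1)|^\beta<\infty$ for some $\beta>0$.*

1. *If $h(a)\asymp a^{-\alpha}$ as $a\to0$, with $0<\alpha\le2$, then $R_n\asymp(\ln n)^{-2-2/\alpha}$.*
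2. *If $\sigma=0$ and $\nu(|x|>a)\asymp\ln(1/a)$ as $a\to0$, then $-\ln R_n\asymp\sqrt{\ln n}$.*
3. *If $\sigma=0$ and $0<\nu(\mathbb R)<\infty$, then $-\ln R_n\asymp\sqrt{\ln n\ln\ln n}$.*

*The same relations hold for the maximal risk of $\hat r$.*

Suppose that $X$ is a Poisson process. The $k$th chaos kernel of $r\in\mathscr F$ is the expectation of a difference of order $k$ of $r$, so it is $2^k\sqrt k$-Lipschitz. Hence $r$ satisfies the smoothness assumption of [7]. By case 3, in dimension one, no estimator improves the order $\sqrt{\ln n\ln\ln n}$ of the exponent found there.

A *local averaging estimator* has the form $\tilde r(X)=\sum_iw_iY_i$, where the weights are nonnegative, have sum at most 1, and depend only on $X,X_1,\dots,X_n$. Nearest neighbor, partitioning and Nadaraya–Watson estimators with nonnegative kernels are of this form, whatever distance they use. Let $h^{-1}(\ell)=\sup\{a>0:h(a)\ge\ell\}$, with $\sup\emptyset=0$.

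**Theorem 2.3.** *There are universal constants $c,C>0$ such that, for every Lévy process, every $n\ge2$ and every local averaging estimator, with $Y=r(X)$,*

$$\sup_{r\in\mathscr F}\mathbb E(\tilde r(X)-r(X))^2\ \ge\ c\,\frac{\min(h^{-1}(C\ln n),1)^2}{\ln n}.$$

In case 1 of the corollary, this bound has order $R_n\ln n$. For these processes, the structure of the covariate therefore yields a rate that local averaging cannot reach, as envisaged in [7].

**Remark 2.4.** The lower bounds hold *a fortiori* for the larger Lipschitz classes defined by the $\mathbb L^p$ norms, $p>1$. The universal upper bound, however, is false for $\mathbb L^2$.

To see this, take a Poisson process of rate $m/2$, with $m\asymp\ln n$ as in Lemma 4.2. Then $\rho(c\ln n)\le C/m^2$. By Lemmas 4.1 and 4.2, the functions $r\in\mathscr F$ bounded by $1/m$ already force a risk $c/m^2$. On integer-valued paths we have $\|x-y\|\le\|x-y\|_{\mathbb L^2}^2$, so $\sqrt{m/2}\,r$ is 1-Lipschitz there for the $\mathbb L^2$ norm, and it extends to $\mathbb L^2[0,1]$. The minimax risk for the $\mathbb L^2$ class is thus at least $c/m$. We do not determine the rates for $p>1$.

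## 3. PROOFS OF THEOREMS 2.1 AND 2.3 AND COROLLARY 2.2

The letters $c,C$ denote positive universal constants which may vary between occurrences, while $C_X$ may depend on the law of $X$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms of random variables, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The functions $h$ and $S$ are continuous and nonincreasing, and $\rho$ is nonincreasing. Also, $h(a/2)\le4h(a)$ and $\nu(|x|>a)\le h(a)$.

The upper bounds rest on the next lemma, proved at the end of this section.

**Lemma 3.1.** *For every $\ell\ge1$, there is a linear space $\mathscr H$ of square integrable functions of $X$, of dimension at most $e^{C\ell}$, such that for all $r\in\mathscr F$,*

$$\inf_{g\in\mathscr H}\mathbb E(r(X)-g(X))^2\le C(\rho(\ell)+e^{-\ell}).$$

**Proof of Theorem 2.1.** The lower bound follows from Lemma 4.1 with $\theta=1$ and Lemma 4.2(iii), with $m\asymp\ln n$.

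For the upper bounds, we may assume that $n$ exceeds a universal constant. Take $\ell=c_0\ln n$, with $c_0\le1/160$ so small that $\dim\mathscr H\le n^{1/4}$. The unit ball of $\mathscr H$ has an $n^{-1/2}$-net with at most $(3\sqrt n)^{n^{1/4}}\le e^{\sqrt n}$ elements. Clipping them to $[-1,1]$ gives a family $\mathscr G_0$ such that

$$\sup_{r\in\mathscr F}\min_{g\in\mathscr G_0}\mathbb E(r(X)-g(X))^2\le\varepsilon:=C(\rho(\ell)+e^{-\ell}).$$

By Theorem 7.1 in [10], least squares over a finite family $\mathscr G$ of $[-1,1]$-valued functions, based on $n'$ observations independent of $\mathscr G$, has risk at most

$$2\min_{g\in\mathscr G}\mathbb E(g(X)-r(X))^2+C\,\frac{1+\ln|\mathscr G|}{n'}. \tag{3.1}$$

Taking $\mathscr G=\mathscr G_0$ proves (2.2).

We turn to $\hat r$. Let $\mu$ be the law of $X^M$, let $t$ be the total variation distance between $\mu$ and $\hat\mu$, and let $\eta^2=\mathbb E\min(\|X-X^M\|,2)^2$. One step takes at most $2M^3+1$ values, so

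$$\mathbb Et\le CM\sqrt{M^3/n}\le C/M.$$

The functions $\mathbb E(g(X)|X^M)$, $g\in\mathscr G_0$, approximate every $f\in\mathscr F$ in $\mathbb L^2(\mu)$ with squared error at most $2\eta^2+2\varepsilon$. Passing between $\mu$ and $\hat\mu$ changes each integral in (2.1) by at most $4t$. Hence (3.1) gives

$$\mathbb E(\hat r(X)-r(X))^2\le C(\varepsilon+\eta^2+1/M).$$

To bound $\eta$, let $X'$ be $X$ without its jumps of modulus larger than $M^{1/4}$. Then $\mathbb EX'(u)^2\le C_XM^{1/2}u$ for $u\le1$. The probability that one of its $M$ increments exceeds $M$ in modulus is thus at most $C_XM^{-3/2}$. Outside this event, rounding costs at most $1/M$, and the time discretization has mean squared error at most $C_XM^{-1/2}$.

If $X\ne X'$, then $A(\ell)\ge M^{1/4}e^{-\ell}\ge e^\ell\ge\ell$, so $\mathbb P(X\ne X')\le\rho(\ell)$. Therefore $\eta^2\le4\rho(\ell)+C_XM^{-1/2}$, and the risk of $\hat r$ is at most $C\rho(\ell)+C_Xe^{-\ell}$.

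To obtain (2.3), it remains to check that for nondeterministic $X$ and large $\ell$,

$$\rho(\ell)\ge\exp(-C_X\sqrt{\ell\ln\ell}). \tag{3.2}$$

If $\sigma>0$, this follows from $A(\ell)\ge\sigma/\sqrt\ell$. Otherwise, choose $x_0>0$ with $\lambda=\nu(|x|>x_0)>0$. With probability at least $e^{-\lambda}\lambda^k/k!$, there are $k$ jumps of modulus larger than $x_0$, and then $A(\ell)\ge x_0e^{-\ell/k}$. The choice $k=\lceil\sqrt{\ell/\ln\ell}\rceil$ gives (3.2). ∎

**Proof of Corollary 2.2.** In this proof, constants depend on $X$ and $\ell$ is large. The moment assumption means that $\int_{|x|>1}|x|^\beta\nu(dx)<\infty$. The exponential formula for Poisson measures and Markov's inequality give, for $a,\theta>0$,

$$\rho(\ell)\le\frac{a^2}{\ell^2}+\exp\Big(-\theta\ell+\theta h(a)+\int_{|x|>a}(|x|/a)^\theta\nu(dx)\Big). \tag{3.3}$$

*Case 1.* We have $A(\ell)\ge c\ell^{-1/\alpha}$. For $\theta=\min(\beta,\alpha/2)$, the integral in (3.3) is $O(a^{-\alpha})$. Taking $a=K\ell^{-1/\alpha}$ with $K$ large, we find $\rho(\ell)\asymp\ell^{-2-2/\alpha}$.

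*Case 2.* Here $h(a)=2a^{-2}\int_0^ay\,\nu(|x|>y)\,dy\asymp\ln(1/a)$. With $a=e^{-u}$ and $\theta=1/u$, the exponent in (3.3) is at most $-\ell/u+Cu$. This is below $-u$ when $u$ is a small multiple of $\sqrt\ell$. Conversely, with probability at least $1/2$, at least $cu$ jumps exceed $e^{-u/2}$ in modulus. When $u$ is a large multiple of $\sqrt\ell$, this forces $S(e^{-u})>\ell$, hence $A(\ell)\ge e^{-u}$.

*Case 3.* The lower bound is (3.2). For the upper bound, take $u=\sqrt{\ell\ln\ell}$, $a=e^{-u}$ and $\theta=(\ln u)/(2u)$. The exponent in (3.3) is then at most $-u/4+C\sqrt u$.

In each case, Theorem 2.1 and (3.2) conclude the proof. ∎

**Proof of Theorem 2.3.** We use the notation of Lemma 4.2, with $m$ the least even integer above $C\ln n$ and $C$ large. We may assume that $a=\min(a_m,1)>0$.

Let $\xi_j(x)$ be obtained from $D_j(x)$ by subtracting a median of $D_j(X)$, clipping to $[-a,a]$, and centering under the law of $X$. The variables $\xi_j(X)$, $j\le m/2$, are i.i.d. and bounded by $2a$. By Lemma 4.2(i), their variance is at least $ca^2$.

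For any signs $\epsilon_j$, the function $r=m^{-1}\sum_j\epsilon_j\xi_j$ belongs to $\mathscr F$. Averaged over the signs, the risk of $\tilde r$ equals

$$m^{-2}\,\mathbb E\Big|\xi(X)-\sum_iw_i\xi(X_i)\Big|^2,$$

where $|\cdot|$ is the Euclidean norm. By Hoeffding's inequality and a union bound, there is a universal $c_1>0$ such that, with probability at least $1/2$,

$$|\xi(X)|^2\ge2c_1ma^2\quad\text{and}\quad\max_{i\le n}\langle\xi(X),\xi(X_i)\rangle\le c_1ma^2 .$$

On this event, $\langle\xi(X),\xi(X)-\sum_iw_i\xi(X_i)\rangle\ge c_1ma^2$. Since $|\xi(X)|\le2a\sqrt m$, the Cauchy–Schwarz inequality shows that the averaged risk is at least $ca^2/m$. ∎

Let $m\ge32$ be a power of two. We call a process $Z$ on $[0,m]$ *elementary* if it is of one of two types:

- **(a)** a centered Lévy process with jumps bounded by 1 and $\operatorname{var}Z(1)\le1$;
- **(b)** $Z=\sum_{j=1}^N\zeta_j\mathbf 1_{[U_j,m]}$, where $N\le m$ is deterministic, the $\zeta_j$ are i.i.d. in $[-1,1]\setminus\{0\}$, and the $U_j$ are i.i.d. uniform on $[0,m]$ and independent of the $\zeta_j$.

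We shall often use the fact that, for linear contractions $T_1,\dots,T_R$ of an $\mathbb L^2$ space,

$$\|F-T_1\cdots T_RF\|_2\le\sum_j\|F-T_jF\|_2. \tag{3.4}$$

**Proof of Lemma 3.1.** *Choice of a scale.* For $s\ge1$, let $N_s(a)$ count the jumps with modulus in $(2^{s-1}a,2^sa]$, which we call jumps of class $s$. Put $\Psi(a)=\sum_ssN_s(a)$. Then

$$\Psi(a)\le2S(a/2),\qquad\Psi(a/2)=\Psi(a)+\#\{t:|\Delta X(t)|>a/2\}.$$

Let $\hat a$ be the smallest number $a\in[e^{-\ell},4\ell]$ of the form $2^j$, $j\in\mathbb Z$, such that $h(a)+\Psi(a)\le2\ell$. This inequality holds whenever $a\ge2A(\ell)$. So $\hat a$ exists if $A(\ell)\le\ell$, and whenever it exists,

$$\hat a/\ell\le4\min(A(\ell)/\ell,1)+2e^{-\ell}. \tag{3.5}$$

Put $b=\hat a/2$, so that $h(b)\le8\ell$. Let $\Omega_0$ be the event that $\hat a$ exists and $\Psi(b)\le26\ell$. There are at most $C\ell$ possible values $a$ of $\hat a$. For each of them, the number of jumps of modulus above $a/2$ is Poisson with mean at most $8\ell$, and it exceeds $24\ell$ with probability at most $e^{-10\ell}$. Hence

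$$\mathbb P(\Omega_0^c)\le\rho(\ell)+Ce^{-\ell}. \tag{3.6}$$

*Reduction to elementary processes.* Let $m$ be the power of two in $[26\ell,52\ell)$. We partition $\Omega_0$ according to:

- the value of $b$ and the sequence $N_s=N_s(b)$, $s\ge1$;
- for each jump of class $s>\log_2m$, its size rounded to a multiple of $b/m^2$ and its time rounded to a multiple of $2^{-s}/m^2$.

Since $\sum_ssN_s\le m$, there are at most $2^{m+1}$ possible sequences. A rounded jump of class $s$ has at most $2^{6s}$ possible values. The partition thus has at most $e^{Cm}$ pieces.

Condition on a piece $E$ of positive probability. For a given $b$, the event $\{\hat a=2b\}$ is determined by $(N_s(b))_s$. The Lévy–Itô decomposition therefore gives

$$X(t)=x_0(t)+e(t)+b\sum_{s=0}^{\log_2m}2^sZ_s(mt).$$

Here $x_0$ is deterministic and consists of a drift and the rounded jumps. The rounding error satisfies $\|e\|\le2b/m$. The $Z_s$ are independent elementary processes, and they are measurable functions of $X$. The process $Z_0$ is of type (a), because $h(b)\le m$. For $s\ge1$, $Z_s$ is of type (b) with $N=N_s$.

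Consider

$$F=\frac mb\Big(r\Big(x_0+b\sum_s2^sZ_s(m\,\cdot)\Big)-r(x_0)\Big).$$

It is $2^s$-Lipschitz in $Z_s$ for the norm of $\mathbb L^1[0,m]$. Also $|F|\le\|Z_0\|+m^3$, so $\|F\|_4\le Cm^3$.

*Approximation on a piece.* Let $T_s$ be the operator of Lemma 4.5 for $Z_s$, with $k_0=20s+3$, and let $T=\bigotimes_sT_s$. By (3.4),

$$\|F-TF\|_2\le C\sum_{s=0}^{\log_2m}(2^{-s}+m^{-1})\le C.$$

Moreover,

$$\ln\|T\|_{\rm HS}\le Cm+C\sum_{s=1}^{\log_2m}\big(m2^{-4s}+sN_s+\ln^{48}m\big)\le Cm.$$

At most $m^6e^{Cm}$ singular values of $T$ exceed $m^{-3}$. The corresponding left singular vectors span a space, independent of $r$, which approximates $TF$ within $m^{-3}\|F\|_2\le C$. After adding the constants, we have a space of dimension at most $e^{Cm}$ that approximates $r(X)$, conditionally on $E$, with mean squared error at most $C(b/m)^2$.

Multiply this space by $\mathbf 1_E$, and let $\mathscr H$ be the sum over all pieces. The lemma follows from (3.5) and (3.6). ∎

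## 4. AUXILIARY RESULTS

### 4.1. Random Lipschitz functions and small balls

The first lemma adapts the padded random partitions of metric geometry (see Lee and Naor [11]) to a scale that varies with the point. Bumps on random balls are also used by Liu [12].

Let $m\ge2$, and let $V$ be a 1-Lipschitz map from $\mathbb L^1[0,1]$ to a normed space $(\mathbb R^m,\|\cdot\|)$. Put

$$s_n(v)=\inf\{s\ge0:\ \mathbb P(\|V(X)-v\|\le s)>1/(2n)\}.$$

**Lemma 4.1.** *Let $0<\theta\le1$ and $Y=r(X)$. Every estimator satisfies*

$$\sup_{r\in\mathscr F,\ |r|\le\theta}\mathbb E(\tilde r(X)-r(X))^2\ge c\,\mathbb E\min\big(s_n(V(X))/m,\theta\big)^2 .$$

*Proof.* The function $s_n$ is 1-Lipschitz. For $k\in\mathbb Z$, put $u_k=2^{k-2}$ and

$$w_k=\min\{\theta,\ (s_n-2^{k-1})_+,\ (2^{k+2}-s_n)_+\}.$$

For each $k$, take an independent homogeneous Poisson process in $\mathbb R^m$ with one point on average in a ball of radius $u_k$. To each of its points $y$, attach an independent random sign $\epsilon_y$. Let $C_y$ be the open ball $B(y,u_k)$ minus the closed balls of radius $u_k$ around the other points. Define

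$$f_k(v)=\sum_y\epsilon_y\min\{\operatorname{dist}(v,C_y^c),w_k(v)\}.$$

The sets $C_y$ are disjoint, so $f_k$ is 1-Lipschitz. At most three of the $f_k$ are nonzero at any point. Hence $r=\frac16\sum_kf_k\circ V$ belongs to $\mathscr F$ and is bounded by $\theta$.

Condition on $X$, write $v=V(X)$, and suppose that $2^k\le s_n(v)<2^{k+1}$. Consider the event that the $k$th Poisson process has exactly one point $y$ within $(1+1/m)u_k$ of $v$, and that this point is within $(1-1/m)u_k$ of $v$. Its probability is

$$(1-1/m)^m\exp(-(1+1/m)^m)\ge e^{-e}/4.$$

On this event, $\operatorname{dist}(v,C_y^c)\ge u_k/m$ and $C_y\subset B(v,2u_k)$. Since $2u_k<s_n(v)$, with probability at least $1/2$ no $V(X_i)$ lies in $C_y$. The data then do not depend on $\epsilon_y$. Averaging over this sign gives a squared error of at least $\min(u_k/m,\theta)^2/36$. Integrating over $X$ and the random function $r$ proves the lemma. ∎

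Now let $m$ be even. We take the norm $\|v\|=m^{-1}\sum_j|v_j|$ and put

$$V_j(x)=m\int_{(j-1)/m}^{j/m}x(t)\,dt,\qquad D_j=V_{2j}-V_{2j-1},\qquad a_m=h^{-1}(m/2),\qquad\kappa=\frac1{200}.$$

The map $V=(V_j)_{j\le m}$ is 1-Lipschitz.

**Lemma 4.2.** *The variables $D_j(X)$ are i.i.d., and the following hold when $m\ge C\ln n$, with $C$ large enough.*

*(i) If $a_m>0$, then $\mathbb P(|D_j(X)-z|>\kappa a_m)\ge\kappa$ for all real $z$.*

*(ii) $s_n(v)\ge\kappa^2a_m/4$ for all $v$.*

*(iii) $\mathbb E\min(s_n(V(X))/m,1)^2\ge c\rho(m)$.*

*Proof.* The variable $D_j(X)$ is the integral, with respect to $dX$, of a tent function of height 1 supported on the $j$th pair of cells. These variables are therefore i.i.d. Since $1-\sin y/y\ge\min(y^2,1)/7$, we have for $u>0$

$$|\mathbb Ee^{iuD_j(X)}|=\exp\Big(-\frac2m\Big[\frac{\sigma^2u^2}6+\int\Big(1-\frac{\sin ux}{ux}\Big)\nu(dx)\Big]\Big)\le e^{-2h(1/u)/(7m)} .$$

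At $u=1/a_m$ this is at most $e^{-1/7}$. If (i) failed, it would be at least $1-3\kappa$, which is larger.

For (ii), we may assume $a_m>0$. By (i) and Chernoff's bound, outside an event of probability $e^{-\kappa m/16}\le1/(2n)$, at least $\kappa m/4$ indices satisfy $|D_j(X)-v_{2j}+v_{2j-1}|>\kappa a_m$. Then $\|V(X)-v\|>\kappa^2a_m/4$, which proves (ii).

For (iii), rank the jumps by decreasing modulus, breaking ties at random, and condition on their sizes. Their times are i.i.d. uniform, and $a=A(m)$ is fixed. Suppose that $a>a_m$. Then $h(a)+S(a)=m$ and $h(a)<m/2$.

Select the jumps of modulus above $a$, keeping only the first $m$ if there are more. Give a selected jump of size $x$ the weight $1+\ln(|x|/a)$. The total weight is at least $m/2$. Call a selected jump isolated if its cell contains no other selected jump. Each is isolated with probability at least $1/e$. So, with probability at least $1/e-1/6>1/5$, the isolated jumps have total weight at least $m/12$.

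On this event, condition further on everything except the positions of the isolated jumps within their cells. The corresponding coordinates of $V(X)$ are independent, and each is uniform on an interval of length $|x|$. Markov's inequality with $\lambda=2e/a$ shows that, for every $v$, the conditional probability of $\{\|V(X)-v\|\le\kappa a\}$ is at most

$$e^{\lambda m\kappa a}\prod_{\rm isolated}\frac2{\lambda|x|}\le e^{2e\kappa m-m/12}\le e^{-m/24}\le\frac1{4n}.$$

Integrate over $v$ with respect to the unconditional law of $V(X)$, and apply Markov's inequality again. We get $s_n(V(X))\ge\kappa a$ with conditional probability at least $1/2$.

Thus the expectation in (iii) is at least $\frac1{10}\mathbb E[\min(\kappa A(m)/m,1)^2;\,A(m)>a_m]$. Together with (ii), this proves (iii). ∎

### 4.2. Perturbations of a path by independent bits

In the rest of the paper, $m\ge32$ is a power of two and paths are defined on $[0,m]$. The letter $F$ denotes an arbitrary $\lambda$-Lipschitz function on $\mathbb L^1[0,m]$. The operators we construct never depend on $F$. For integers $k\ge3$ and $24k\le i\le500k$, put

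$$\tau=2^{-k},\qquad\delta=2^{-i},\qquad L=2^{\lfloor3i/2\rfloor}.$$

We use two classical facts.

- The Hoeffding decomposition $f=\sum_Bf_B$ of a function of independent variables is orthogonal and satisfies $\sum_B|B|\,\|f_B\|_2^2=\sum_j\mathbb E\operatorname{var}_jf$, where $\operatorname{var}_j$ is the variance in the $j$th variable (Efron and Stein [8]).
- If changing the $j$th variable changes $f$ by at most $c_j$, McDiarmid's inequality [14] gives $\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/\sum c_j^2)$.

The second fact gives $\mathbb E\exp((f-\mathbb Ef)^2/\sum c_j^2)\le3$. By Jensen's inequality, for every event $E$ of positive probability,

$$\operatorname{var}(f|E)\le\ln\frac3{\mathbb P(E)}\ \sum_jc_j^2. \tag{4.1}$$

**Lemma 4.3.** *Let $v_j=u_j\mathbf 1_{I_j}+w_j$ for $1\le j\le p$, where $p\le m/\tau$, $|u_j|\le\delta$, $I_j\subset[0,m]$ is an interval of length at most $L$, and $w_j\in\mathbb L^1[0,m]$. Equip $\{0,1\}^p$ with the uniform law. There is a contraction $P$ of $\mathbb L^2(\{0,1\}^p)$ such that, for all $f$,*

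$$|Pf|\le W\,\mathbb E|f|,\qquad\ln W=Ck(m\tau^{1/4}+\ln m),$$

*and such that, for $f(\omega)=F(z+\sum_j\omega_jv_j)$ and any path $z$,*

$$\|f-Pf\|_2\le C\lambda\Big(\frac k{m\tau^{7/4}}\sum_j(\|w_j\|+\tau^3)^2\Big)^{1/2}+2m^{-5}\|f\|_4.$$

*Proof.* Round the endpoints of $I_j$ down to multiples of $d=2^{7i/8}$, and round $u_j$ to a multiple of $\delta/L$. This gives

$$v_j=\frac\delta Ln_j\mathbf 1_{I_j'}+w_j',\qquad n_j\in\mathbb Z,\quad|n_j|\le L,\quad\|w_j'\|\le\|w_j\|+4\delta d\le\|w_j\|+4\tau^3 .$$

There are at most $6mL/d^2+1\le6m\tau^6+1$ possible intervals $I_j'$. Split the indices that share an interval into groups of size $\lceil\tau^{-3/2}\rceil$, with at most one smaller group per interval. The number $G$ of groups is at most $7m\tau^{1/2}+1$.

The *record* of a group is the sum of $n_j\omega_j$ over this group. It takes at most $q=2\lceil\tau^{-3/2}\rceil L+1$ values, and $\ln q\le Ck$. Given the records, the groups are independent.

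Fix the record of one group and all bits outside it. On the set of bits having this record, $f$ coincides with a function of the form $F(z'+\sum\omega_jw_j')$, the sum being over the group. We apply (4.1) to this function and average over the record. The mean conditional variance due to the group is thus at most $\lambda^2\ln(3q)\sum\|w_j'\|^2$, again with the sum over the group.

Let $D=\lfloor m\tau^{7/4}\rfloor$. Consider the space of functions which, for each value of the records, are sums of functions of at most $D$ groups. Let $P_0$ be the orthogonal projection on it. Its dimension $N_0$ satisfies

$$\ln N_0\le G\ln(2q)+\lceil\tau^{-3/2}\rceil D\le Ck(m\tau^{1/4}+1).$$

Truncating the conditional Hoeffding decomposition at order $D$ gives

$$\|f-P_0f\|_2^2\le\frac{Ck\lambda^2}{D+1}\sum_j\|w_j'\|^2 .$$

Finally, the kernel $p_0$ of $P_0$ satisfies $\mathbb Ep_0(\omega,\omega)=N_0$ and $p_0(\omega,\omega')^2\le p_0(\omega,\omega)p_0(\omega',\omega')$. Let $\chi$ be the indicator of $\{p_0(\omega,\omega)\le m^{20}N_0\}$, and put $P=\chi P_0\chi$. The kernel of $P$ is bounded by $m^{20}N_0$. Since $\mathbb P(\chi=0)\le m^{-20}$, we have $\|f-\chi f\|_2\le m^{-5}\|f\|_4$. We conclude with (3.4). ∎

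### 4.3. Erasing the fine description of a path

Let $Z$ be elementary. The *cells of level $k$* are the $m/\tau$ consecutive intervals $J=(t,t+\tau]$ of $(0,m]$. The *content* of $J$ is the path $(Z(t+u)-Z(t))_{0\le u\le\tau}$. Let $\Delta_J$ be its final value and $O_J$ its supremum norm. Let $N_J$ be its number of jumps for type (b), and put $N_J=0$ for type (a).

The contents are exchangeable. Given the numbers $N_J$, they are independent, and the law of each depends only on its own $N_J$. Moreover,

$$\mathbb EO_J^2\le4\tau,\qquad\mathbb EO_J^4+\mathbb Ee^{|\Delta_J|}+\mathbb Ee^{N_J}\le C.$$

For type (a), this follows from Doob's inequality and the Lévy–Khintchine formula. For type (b), $O_J\le N_J$, and $N_J$ is binomial with mean at most $\tau$.

Say that $J$ *overflows* if $\max(|\Delta_J|,N_J)>2^k$. Then

$$\mathbb P(J\text{ overflows})\le Ce^{-2^k},\qquad\mathbb E(O_J^2;\,J\text{ overflows})\le Ce^{-2^{k-1}}. \tag{4.2}$$

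The *symbol of precision $i$* of $J$ is $*$ if $J$ overflows, and $(\lfloor2^i\Delta_J\rfloor,N_J)$ otherwise. It takes at most $2^{i+3k}$ values. Let $\Gamma_{k,i}$ be the sequence of these symbols over all cells of level $k$. We write $F$ for $F(Z)$, and $\mathbb L^2(Z)$ for the space of square integrable functions of $Z$.

**Lemma 4.4.** *Let $\phi$ be a function of the content of a cell of level $k$. Assume that the pair formed by $\phi$ and the symbol of precision $i$ takes at most $2^{5i/4}$ values. Let $\Gamma$ be the sequence of values of $\phi$ over the cells. There is a contraction $T$ of $\mathbb L^2(Z)$ such that*

$$\|F-TF\|_2\le Ck^{45}\big(\lambda\tau^{1/8}+m^{-5}\|F\|_4\big)$$

*and such that, whenever $|f|\le g$ and $g$ is a function of $\Gamma$,*

$$|Tf|\le\exp\big(Ck^{45}(m\tau^{1/4}+\ln m)\big)\ \mathbb E(g|\Gamma_{k,i}).$$

*Proof.* Write $\Gamma'=\Gamma_{k,i}$.

*One round.* Suppose that $Z$ is realized as $z+\sum_j\omega_jv_j$. Here the data $\mathscr B=(z,(u_j,I_j,w_j)_j)$ are random and as in Lemma 4.3, and $\omega$ is uniform given $\mathscr B$. Suppose also that

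$$\mathbb E\sum_j(\|w_j\|+\tau^3)^2\le Cm\tau^2. \tag{4.3}$$

Apply Lemma 4.3 conditionally on $\mathscr B$. Only finitely many operators $P$ occur, so there is no measurability issue. Define

$$T_0f=\mathbb E(Pf|Z),\qquad Kf=\mathbb E\big(\mathbb E(f|\mathscr B)\,|\,Z\big).$$

Then $T_0$ is a contraction, and

$$|T_0f|\le W\,K|f|,\qquad\|F-T_0F\|_2\le C\lambda\sqrt k\,\tau^{1/8}+2m^{-5}\|F\|_4. \tag{4.4}$$

We use two kinds of rounds.

In an *exchange round*, we are given disjoint pairs of cells, chosen as a function of $\Gamma'$. The two cells of a pair have the same symbol and are at distance at most $L$. Start from a copy $z$ of $Z$, and exchange the contents of the $j$th pair if $\omega_j=1$. By exchangeability, the result has the law of $Z$. The operator $K$ averages over these exchanges.

Between the two cells $J,J'$ of a pair, the path is shifted by the difference of their increments. We take this interval as $I_j$. We take this difference as $u_j$, unless the cells overflow, in which case $u_j=0$. Then $|u_j|\le\delta$ and

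$$\|w_j\|\le(3\tau+L\mathbf 1_{\rm overflow})(O_J+O_{J'}).$$

Each cell belongs to at most one pair, and $L\le2^{750k}$. So (4.3) follows from (4.2) and the bound on $\mathbb EO_J^2$.

A *resampling round* is used only when $L>m$. Take two copies of $Z$ that share $\Gamma'$ and $(N_J)_J$ and are conditionally independent given these. The bit $\omega_j$ chooses the copy that provides the $j$th content. Now $I_j$ extends from the end of the cell to $m$, and (4.3) holds for the same reason. Here

$$K=\prod_J\frac{\mathrm{Id}+E_J}2,$$

where $E_J$ averages the content of $J$ given its symbol and $N_J$.

*Case $L\le m$.* Cut $[0,m]$ into windows of length $L$. Each contains at most $2^{751k}$ cells. In each window, split the cells with a given symbol into at most $Ck$ blocks whose sizes are powers of two, by a rule depending only on $\Gamma'$.

Identify a block of size $2^j$ with the cube $\{0,1\}^j$. One step of the Thorp shuffle exchanges the endpoints of each edge in a given direction, independently with probability $1/2$. The directions are used cyclically. By Theorem 1 of Morris [16], the uniform mixing time of this shuffle is $O(j^{44})$. In particular, after $Cj^{44}$ or more steps, every permutation has probability at most $2/(2^j)!$.

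Run $R=\lceil Ck^{44}\rceil$ steps in all blocks simultaneously. These are exchange rounds, with operators $T_1,\dots,T_R$ and $K_1,\dots,K_R$.

Let $H$ list, for each block, the number of cells having each value of $\phi$. Given $\Gamma'$, the number of entries of $H$ that can be nonzero is at most

$$Ck\,2^{5i/4}m/L\le Ckm\tau^6,$$

and each entry is at most $L/\tau$. Put $Q=\exp(Ck^2m\tau^6)$. Given $\Gamma'$, the list $H$ takes at most $Q$ values, and $2^{\#\rm blocks}\le Q$.

The average of $g$ over all permutations within blocks is a function of $(\Gamma',H)$. By exchangeability, it equals $\mathbb E(g|\Gamma',H)$. Since $g\ge0$, Morris's bound yields

$$K_1\cdots K_R\,g\le Q\,\mathbb E(g|\Gamma',H).$$

Let $\chi$ indicate that the observed value of $H$ has conditional probability at least $m^{-20}/Q$ given $\Gamma'$. Then

$$\mathbb P(\chi=0)\le m^{-20},\qquad\chi\,\mathbb E(g|\Gamma',H)\le m^{20}Q\,\mathbb E(g|\Gamma').$$

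By (3.4) and (4.4), the operator $T=\chi T_1\cdots T_R$ has both required properties.

*Case $L>m$.* Now $m<2^{750k}$. Put $\epsilon=m^{-21}\tau2^{-5i/4}$. Let $\chi$ indicate that no cell overflows and that, in each cell, the observed value of $\phi$ has conditional probability at least $\epsilon$ given the symbol. By (4.2),

$$\mathbb P(\chi=0)\le\frac m\tau\big(2^{5i/4}\epsilon+Ce^{-2^k}\big)\le Cm^{-20}.$$

Let $B$ be a set of cells. The function $(\prod_{J\notin B}E_J)(\chi g)$ vanishes if a cell overflows. Otherwise $\Gamma'$ determines the numbers $N_J$. Given $\Gamma'$, this function then depends only on the values of $\phi$ on $B$, and it vanishes unless they have joint conditional probability at least $\epsilon^{|B|}$. It is therefore at most $\epsilon^{-|B|}\mathbb E(g|\Gamma')$.

Choose $R\le Ck$ with $2^R\ge m/(\tau\epsilon)$. For the resampling round, $K^R=\prod_J(2^{-R}\mathrm{Id}+(1-2^{-R})E_J)$. Expanding the product gives

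$$K^R(\chi g)\le(1+2^{-R}/\epsilon)^{m/\tau}\,\mathbb E(g|\Gamma')\le e\,\mathbb E(g|\Gamma').$$

By (3.4) and (4.4), the operator $T=T_0^R\chi$ has both properties. ∎

**Lemma 4.5.** *Let $Z$ be elementary and $3\le k_0\le30\log_2m$, with $k_0=3$ for type (a). There is a contraction $T$ of $\mathbb L^2(Z)$ such that*

$$\|F-TF\|_2\le C\lambda2^{-k_0/10}+Cm^{-4}\|F\|_4 .$$

*Moreover, $\ln\|T\|_{\rm HS}$ is at most $Cm$ for type (a), and at most $C(m2^{-k_0/5}+k_0N+\ln^{48}m)$ for type (b).*

*Proof.* Put $k_1=30\log_2m$. We first apply the conditional expectation given $\Gamma_{k_1,24k_1}$. With $\tau=m^{-30}$, the step path built from these symbols differs from $Z$ in $\mathbb L^1$ norm by at most

$$\sum_J\big(\tau O_J+m\tau^{24}+mO_J\mathbf 1_{\rm overflow}\big).$$

This variable has $\mathbb L^2$ norm at most $Cm^{-14}$. The first operator therefore moves $F$ by at most $C\lambda m^{-14}$.

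Next, for $k=k_1-1,\dots,k_0$, we pass successively to

$$\Gamma_{k,500k},\ \Gamma_{k,500k-1},\ \dots,\ \Gamma_{k,24k}.$$

Each time we apply Lemma 4.4, taking the preceding sequence as $\Gamma$. We check its assumption.

- At the first step of level $k$, $\phi$ consists of two symbols of level $k+1$ and precision $24(k+1)$. The number of pairs is at most $2^{54(k+1)+503k}\le2^{625k}$.
- At the other steps, the new symbol is a function of the old one. The number of pairs is at most $2^{i+1+3k}\le2^{5i/4}$.

Let $T$ be the composition of all these operators. There are at most $500k$ steps at level $k$, so (3.4) gives

$$\|F-TF\|_2\le C\lambda m^{-14}+C\sum_{k=k_0}^{k_1}k^{46}\big(\lambda2^{-k/8}+m^{-5}\|F\|_4\big).$$

Since $2^{-k_0/10}\ge m^{-3}$, this implies the first assertion.

By induction, Lemma 4.4 also gives $|Tf|\le W'\,\Pi|f|$, where $\Pi$ is the product of the successive conditional expectations and

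$$\ln W'\le C\sum_{k=k_0}^{k_1}k^{46}(m2^{-k/4}+\ln m)\le C(m2^{-k_0/5}+\ln^{48}m).$$

The operator $\Pi$ is a contraction whose rank is at most the number $N'$ of values of $\Gamma_{k_0,24k_0}$. The operator $T$ vanishes on the orthogonal complement of the functions of $\Gamma_{k_1,24k_1}$. Summing over the normalized indicators of the atoms of $\Gamma_{k_1,24k_1}$, which are nonnegative, we obtain

$$\|T\|_{\rm HS}^2\le W'^2\|\Pi\|_{\rm HS}^2\le W'^2N'.$$

For type (a), $N'\le(2^{81})^{8m}$. For type (b), at most $N$ cells have a symbol different from $(0,0)$. Hence

$$N'\le\sum_{j\le N}\binom{m2^{k_0}}j2^{27k_0j}\le2^{29k_0N}(1+2^{-2k_0})^{m2^{k_0}}\le2^{29k_0N}e^{m2^{-k_0}},$$

which completes the proof. ∎
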